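\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\begin{document}

\title{A Counting Proof of the Regret Bound for Entanglement Path Selection and Qubit Allocation via Adversarial Group Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum data network connects distant nodes by creating entanglement along a path of repeaters. When link quality is unknown and paths may be attacked, both the path and the allocation of qubits must be learned online. Huang, Wang and Xu proposed EXPNeuralUCB for this task and bounded its regret by $O(T^{3/4}\sqrt{\log T})$, relying on the four main lemmas in the analysis of NeuralUCB. We give a short proof for the same algorithm and parameters that uses none of those lemmas. It rests on one threshold: an allocation that is chosen after $\sqrt T$ earlier trials is nearly optimal, and the other rounds are few by the pigeonhole principle. The proof needs no self-normalized martingale bound, no elliptical potential lemma and no effective dimension. Its only outside inputs are the Hoeffding--Azuma inequality and standard estimates for a random network near its initialization. It also covers adaptive attackers.
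\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} data networks (QDNs) move quantum states by teleportation, which consumes an entangled pair shared by the two end nodes. Such a pair is built from short links along a path of repeaters. Each link may fail. Spending more qubits on a link makes it more reliable, but a repeater must divide a small memory between its two links. A user therefore chooses a path and a qubit allocation in every time slot.

Huang, Wang and Xu~\cite{hwx} studied this choice when the success rates are unknown and an attacker may disable paths. Their algorithm, EXPNeuralUCB, selects the path by EXP3~\cite{exp3} and the allocation by NeuralUCB~\cite{zlg}. Their main theorem bounds its regret by $O(T^{3/4}\sqrt{\log T})$. The proof imports Lemmas 5.1--5.4 of~\cite{zlg}, which build a confidence ellipsoid valid in every round and then sum its widths. These widths are carried through the analysis of EXP3.

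In this paper we show that neither step is needed. Our contributions are as follows.
\begin{itemize}
\item We require optimism only when the chosen allocation already has $\sqrt T$ samples. The algorithm's confidence radius is then of order $\sqrt{\log T}$, while scalar concentration bounds the normalized estimation error by $O(\sqrt{\log\log T})$. This replaces the self-normalized bound.
\item We give up all other rounds. A path with $N$ allocations has at most $N\lceil\sqrt T\rceil$ of them. This replaces the elliptical potential lemma and the effective dimension.
\item We treat network training by one contraction inequality, and path selection by a lemma that does not mention networks. The resulting bound holds for expected and for realized regret, against adaptive attackers.
\end{itemize}

\section{Related Work}

\textbf{Entanglement Routing.} Routing with known link probabilities is studied in~\cite{shi,zhao}. The model with unknown probabilities and path attacks, the algorithm and the regret bound considered here are all due to~\cite{hwx}. A recent experimental study~\cite{bell} also treats repeater routing as an adversarial bandit problem.

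\textbf{Multi-armed Bandits.} The analysis in~\cite{hwx} follows earlier work on linear rewards~\cite{hzx} and is the only earlier proof of the theorem that we know. Through~\cite{zlg}, it rests on the linear bandit theory of~\cite{ayps}. The bounds of~\cite{zlg} can be linear in $T$ in the worst case~\cite{deb}, so it matters which quantities are held fixed.

Our ingredients have precedents. Counting the pulls below a threshold goes back at least to UCB1~\cite{ucb}. Krishnamurthy~\cite{kri} applies such counting to linear and Gaussian process bandits with finitely many arms, starting from the usual confidence bounds. That work is the closest to ours in method. Reward tables and dyadic union bounds are textbook devices~\cite{book}, and iterated-logarithm bounds for least squares appear in~\cite{end}. Comparing gradient descent with its linearization is standard~\cite{lee,zlg}. The potential argument for path selection is that of~\cite{exp3}, and paying the inverse sampling probability for a base learner's errors is familiar from~\cite{corral}. What we add is the observation that a single threshold both makes optimism automatic and yields the rate of~\cite{hwx}.

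\section{Background}

We write $\|v\|_A=\sqrt{v^\top Av}$, and $\|\cdot\|$ for the Euclidean or operator norm. We use the maximal form of the Hoeffding--Azuma inequality.

\begin{fact}[\cite{hoef,azuma}]\label{f:ha}
If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le K$, then for $z>0$,
\[
\mathbb P\Big(\max_{j\le n}\sum_{i\le j}X_i\ge z\Big)\le e^{-z^2/(2nK^2)}.
\]
\end{fact}

\section{System Model}

\subsection{Network Architecture}
There are $R$ candidate paths. Qubit capacities are bounded, so path $r$ has a finite set $\mathcal X_r$ of allocations that does not depend on the horizon $T$. Put $N=\max_r|\mathcal X_r|$. In the absence of attack, allocation $x$ on path $r$ succeeds with an unknown probability $h_r(x)\in[0,1]$. We assume nothing else about $h_r$.

\subsection{Problem Formulation}
At the start of round $t$, nonempty available sets $\mathcal X_r^t\subseteq\mathcal X_r$ and a hidden vector $a^t\in\{0,1\}^R$ are fixed. Both may depend on earlier rounds. The value $a^t(r)=0$ means that path $r$ is attacked. The user picks $r^t$ and $x^t\in\mathcal X^t_{r^t}$. It then observes $a^t(r^t)$ and a Bernoulli outcome $Y^t$ with mean
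\[
s^t=a^t(r^t)\,h_{r^t}(x^t).
\]

As usual, we generate the outcomes from a table. Each pair $(r,x)$ has its own i.i.d.\ Bernoulli$(h_r(x))$ sequence. The $n$th unattacked play of the pair reveals the $n$th entry, which we call a \emph{sample} of $x$.

\section{Algorithm Design}

This section recalls the algorithm of~\cite{hwx} and states our results. The proofs are in the Appendix.

\subsection{Adversarial Group Neural Bandits}
Paths are groups and allocations are arms.

\textbf{Optimal Benchmark.} Let $\xi_r^t$ maximize $h_r$ over $\mathcal X_r^t$, and put $\mu_r^t=a^t(r)h_r(\xi_r^t)$. Let $\gamma$ be a path that maximizes $\sum_t\mu_r^t$ in hindsight.

\textbf{Regret.} Let $\omega$ consist of the outcome table and the initial network weights. The realized and expected regrets are
\[
\Reg=\sum_{t=1}^T(\mu_\gamma^t-s^t),\qquad \reg(T)=\mathbb E[\Reg\mid\omega].
\]
When the attacks and available sets are prescribed in advance, the expectation is over the algorithm's path draws, as in~\cite[Eq.~(5)]{hwx}.

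\subsection{Function Approximation via Neural Network}
Each path has a ReLU network of width $m$ and depth $L\ge2$,
\[
f(x;\theta)=\sqrt m\,Z^L\sigma(Z^{L-1}\cdots\sigma(Z^1x)),\qquad g=\nabla_\theta f.
\]
At the initial point $\theta^0$, each hidden matrix is $\mathrm{diag}(Z,Z)$ with independent $\mathcal N(0,4/m)$ entries in $Z$. The last layer is $(z^\top,-z^\top)$ with independent $\mathcal N(0,2/m)$ entries in $z$.

We keep the input assumption that~\cite{hwx} inherits from~\cite[Assumption~4.2]{zlg}. Arms are encoded as unit vectors, of dimension at most $D$, whose two halves agree. The neural tangent kernel matrix $H_r$ of $\mathcal X_r$~\cite[Definition~4.1]{zlg} satisfies $H_r\succeq\lambda_0I$ with $\lambda_0>0$. Put $B^2=\max_r2h_r^\top H_r^{-1}h_r$.

It is convenient to rescale. For a given path, let
\[
F(x,u)=f(x;\theta^0+u/\sqrt m),\qquad \phi_x=\nabla F(x,0),
\]
where $\nabla F=g/\sqrt m$ is the gradient in $u$. Let $\Phi$ be the matrix with columns $\phi_x$, $x\in\mathcal X_r$, and let $G=\Phi^\top\Phi$.

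\begin{fact}[Wide random networks]\label{f:net}
There is an absolute constant $C_0\ge1$ with the following property. Let $\rho\ge1$, let $\epsilon,p\in(0,1)$, and let $m\ge\mathrm{poly}(\rho,\epsilon^{-1},L,D,N,\lambda_0^{-1},\log(1/p))$. With probability at least $1-p$, for all $x\in\mathcal X_r$ and $\|u\|\le\rho$,
\begin{gather*}
|F(x,u)-\phi_x^\top u|\le\epsilon,\qquad \|\nabla F(x,u)-\phi_x\|\le\epsilon,\\
\|\nabla F(x,u)\|\le b:=C_0\sqrt L,\qquad \tfrac12H_r\preceq G\preceq3H_r.
\end{gather*}
\end{fact}

These estimates involve no rewards, training or decisions. They come from~\cite{cg,als,arora} and are recorded for this network as the auxiliary Lemmas B.1 and B.4--B.6 of~\cite{zlg}. To obtain the form above, take radius $\rho/\sqrt m$ and entrywise kernel accuracy $\lambda_0/(2N)$ there, and note that $F(x,0)=0$ by symmetry.\footnote{The constant $3$ allows for either usual normalization of the last layer. In both, the limit of $G$ lies between $H_r$ and $2H_r$.} The diagonal entries of $H_r$ equal $(L+1)/2$, so also $\|\phi_x\|^2\ge1/2$.

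\textbf{Neural Network Update.} Given the samples $(x_i,y_i)$ of a path, its parameter is obtained by $J$ gradient steps of size $\zeta$, started at $\theta^0$, on
\[
\mathcal L=\frac12\sum_i(f(x_i;\theta)-y_i)^2+\frac{m\lambda}2\|\theta-\theta^0\|^2.
\]

\subsection{EXPNeuralUCB}
\textbf{Group Selection.} Draw $r^t$ from the distribution
\[
P^t(r)=(1-\beta)\frac{\exp(\eta S_r^{t-1})}{\sum_{r'}\exp(\eta S_{r'}^{t-1})}+\frac\beta R,
\]
where $S_r^t=\sum_{j\le t}I_r^jY^j$ and $I_r^j=\mathbf 1\{r^j=r\}/P^j(r)$.

\textbf{Arm Selection.} Each path keeps a parameter $\theta$ and a matrix $V$, initially $\theta^0$ and $\lambda I$. Using those of path $r^t$, choose $x^t\in\mathcal X_{r^t}^t$ to maximize
\[
U(x)=f(x;\theta)+\alpha^t\|g(x;\theta)/\sqrt m\|_{V^{-1}}.
\]
Write $\ell(V)=\log\det(V/\lambda)$. The radius of~\cite[Eq.~(14)]{hwx} is
\begin{align}
\alpha^t={}&(1+\varepsilon_1)\Big(\nu\sqrt{\ell(V)+\varepsilon_2+2\log(1/\delta)}+\sqrt\lambda\Big)\nonumber\\
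&+(\lambda+C_3tL)(1-\zeta m\lambda)^{J/2}\sqrt{t/\lambda}+\varepsilon_3.\label{alpha}
\end{align}
Here $\nu>0$, $C_3$ is a positive constant, and for $\lambda\ge1$ the corrections satisfy $0\le\varepsilon_i\le\mathrm{poly}(T,L)\,m^{-1/6}\sqrt{\log m}$.

\textbf{Variable Update.} If $r^t$ was not attacked, add $g(x^t;\theta)g(x^t;\theta)^\top/m$ to its matrix, record the sample $(x^t,Y^t)$ and retrain its network. All other networks and matrices stay as they are.\footnote{This follows the prose of~\cite{hwx}; the attack test is reversed in its pseudocode. Its displayed loss uses the unobserved labels $h_r(x_i)$. Our proof also covers those labels, with all noise terms $e_x$ below equal to zero.}

\subsection{Regret Analysis}
Throughout, $\beta=T^{-1/4}\sqrt{\log T}$, $\eta=T^{-1/2}$, and
\begin{gather}
m\ge\mathrm{poly}(T,L,D,N,\lambda_0^{-1},\log(R/\delta)),\nonumber\\
\lambda\ge1,\qquad 0<\zeta\le C_0^{-2}(mTL+m\lambda)^{-1},\label{cond}\\
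(1-\zeta m\lambda)^J=O(T^{-3}\log T).\nonumber
\end{gather}
As in~\cite{hwx}, the network instance (including $R,N,\lambda_0,B$) and $L,\lambda,\nu,\delta$ are constants. Thus the conditions on $m,\lambda,\zeta$ are those of~\cite{hwx}.

The condition on $J$ is implicit there. By~\eqref{alpha}, it is forced by the estimate $\alpha^T=O(\sqrt{\log T})$ on which that paper relies. Some such condition is necessary, because with $J=0$ and $R=1$ the chosen arms do not depend on the rewards.

All we need from~\eqref{alpha} and~\eqref{cond} about the radius is
\begin{equation}\label{sandwich}
\max\{1,\nu\sqrt{\ell(V)}\}\le\alpha^t\le O\big(\sqrt{\ell(V)+\log T}\big).
\end{equation}
Since $\Reg\le T$, we may and do assume that $T$ exceeds a sufficiently large constant.

Let $\mathcal E_0$ be the event that Fact~\ref{f:net} holds for every path with $\rho=3\sqrt T$ and $\epsilon=T^{-3}$. Taking $p=\delta/(3R)$ gives $\mathbb P(\mathcal E_0)\ge1-\delta/3$. For the current samples of a path, define the ridge regression quantities
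\[
A=\lambda I+\sum_i\phi_{x_i}\phi_{x_i}^\top,\qquad \hat u=A^{-1}\sum_iy_i\phi_{x_i}.
\]

\begin{lemma}\label{l:lin}
On $\mathcal E_0$, uniformly over rounds, paths and arms,
\begin{align*}
f(x;\theta)&=\phi_x^\top\hat u+O(1/T),\\
\|g(x;\theta)/\sqrt m\|_{V^{-1}}&=\|\phi_x\|_{A^{-1}}+O(1/T),\\
\ell(V)&=\ell(A)+O(1/T).
\end{align*}
The constants do not depend on $N$ or $\lambda_0$.
\end{lemma}

Let $\Delta^t=\mu_{r^t}^t-s^t\in[0,1]$ be the loss due to the allocation in round $t$. The next lemma is the central step.

\begin{lemma}\label{l:key}
There are a constant $C$ and an event $\mathcal E$, determined by $\omega$ and of probability at least $1-2\delta/3$, on which $\Delta^t\le C\beta$ whenever $x^t$ already has at least $\sqrt T$ samples.
\end{lemma}

\begin{lemma}\label{l:exp}
Fix $\tau\in[0,1]$ and let $k=\max_r\#\{t:r^t=r,\ \Delta^t>\tau\}$. For any arm selection rule, with probability at least $1-(R+1)T^{-2}$,
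\[
\Reg\le(\beta+\tau)T+Rk/\beta+10RT^{3/4}.
\]
\end{lemma}

\begin{theorem}\label{t:main}
Let $\delta\in(0,1)$ and $\nu>0$. Run EXPNeuralUCB with $\beta=T^{-1/4}\sqrt{\log T}$ and $\eta=T^{-1/2}$ under~\eqref{cond}. With probability at least $1-\delta$,
\[
\reg(T)=O(T^{3/4}\sqrt{\log T}),
\]
and the same upper bound holds for $\Reg$.
\end{theorem}

\textbf{Remark:} The bound on $\reg(T)$ is Theorem~1 of~\cite{hwx}. Its order is exact for this $\beta$. Indeed, take two paths with one arm each and success rate $1/2$, and always attack only the second path. Then $\reg(T)\ge\beta T/4$.

The elementary argument has a cost in the constants. It compares $\nu^2\log T$ with $N\log\log T+\lambda B^2$, so it takes effect only at a horizon exponential in $N$ and $B^2$. The following supplement, which Theorem~\ref{t:main} does not use, shows that the same threshold gives constants free of $N$ if one cites the self-normalized bound.

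\begin{proposition}\label{p:dim}
Assume~\eqref{cond}, but allow $\mathcal X_r$ to depend on $T$. Suppose that $B$ is bounded and that the effective dimension is at most $\tilde d$, in the sense that
\[
\log\det\big(I+[H_r(x_i,x_j)]_{i,j}/\lambda\big)\le\tilde d\log(1+T)
\]
for every sequence $(x_i)$ of arms that can be sampled on a path $r$. Suppose also that either
\begin{itemize}
\item[(a)] $\nu>1/2$, or
\item[(b)] $\nu\ge1/2$, and~\eqref{alpha} is used with $\sqrt\lambda\max\{1,B\}$ in place of the summand $\sqrt\lambda$, as in~\cite{zlg}, and $\delta/(3R)$ in place of $\delta$.
\end{itemize}
Then $\Reg=O(T^{3/4}\sqrt{\log T})$ with probability at least $1-\delta$, with a constant independent of $N$ and $\lambda_0$. If $\nu\ge1$, then on $\mathcal E_0$ this bound also holds for the expectation of $\Reg$ given only the initial weights.
\end{proposition}

\section{Conclusion}
We have proved the regret bound of EXPNeuralUCB by splitting the rounds at one sample count. After $\sqrt T$ samples, the exploration bonus of an allocation has order at most $T^{-1/4}\sqrt{\log T}$, and summing this over $T$ rounds gives the rate. For a fixed network, the earlier rounds contribute a term of lower order. The algorithm is unchanged, so we refer to~\cite{hwx} for simulations.

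\section*{Appendix}

\subsection{Proof of Lemma 1}
\begin{proof}
The vector $\hat u$ minimizes $\sum_i(\phi_{x_i}^\top u-y_i)^2+\lambda\|u\|^2$. This function is at most $T$ at $u=0$, so $\|\hat u\|\le\sqrt T$.

In the variable $u$, training starts at $u_0=0$ and has step size $\kappa=m\zeta$. By~\eqref{cond}, $\kappa\|A\|\le\kappa(\lambda+Tb^2)\le1$, so $\|I-\kappa A\|\le1-\kappa\lambda$. The difference $\nabla_u\mathcal L-A(u-\hat u)$ is the sum over the samples $(x,y)$ of
\[
(F(x,u)-\phi_x^\top u)\nabla F(x,u)+(\phi_x^\top u-y)(\nabla F(x,u)-\phi_x).
\]
For $\|u\|\le\rho$, its norm is at most $\epsilon'=T\epsilon(b+b\rho+1)=O(T^{-3/2})$. Hence, whenever $\|u_j\|\le\rho$,
\[
\|u_{j+1}-\hat u\|\le(1-\kappa\lambda)\|u_j-\hat u\|+\kappa\epsilon'.
\]
Since $\lambda\ge1$, induction gives both
\[
\|u_j-\hat u\|\le(1-\kappa\lambda)^j\sqrt T+\epsilon'
\]
and $\|u_j\|\le2\sqrt T+\epsilon'\le\rho$. At $j=J$ the displayed bound is $O(1/T)$. The first claim now follows from Fact~\ref{f:net}.

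All trained parameters thus lie in the ball of radius $\rho$. Each rescaled gradient used in $V$ is therefore within $\epsilon$ of the corresponding $\phi_{x_i}$, and $V-A$ has trace norm at most $2bT\epsilon=2b/T^2$. Every matrix on the segment from $A$ to $V$ is $\succeq I$, so
\[
|\ell(V)-\ell(A)|\le2b/T^2,\qquad\|V^{-1}-A^{-1}\|\le2b/T^2.
\]
The first inequality is the third claim. By the second, $\|\phi_x\|_{V^{-1}}$ and $\|\phi_x\|_{A^{-1}}$ differ by at most $\sqrt{2b^3}/T$. Replacing $\phi_x$ by $g(x;\theta)/\sqrt m$ costs at most $\epsilon$, which gives the second claim.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
\emph{The error is $O(\sqrt{\log\log T})$.} For one pair $(r,x)$, let $e(n)$ be the sum of its first $n$ table entries minus $nh_r(x)$. By Fact~\ref{f:ha}, the probability that $e(n)^2>\Lambda n$ for some $n\in[2^{j-1},2^j)$ is at most $2e^{-\Lambda/4}$. Take
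\[
\Lambda=4\log\big(6NR\log_2(2T)/\delta\big).
\]
By a union bound, with probability at least $1-\delta/3$ we have $e(n)^2\le\Lambda n$ for all pairs and all $n\le T$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$, and work on $\mathcal E$.

Fix a round $t$ and write $h=h_{r^t}$. Let $n_x$ be the current number of samples of arm $x$ on this path, and let $e_x=e(n_x)$ be their centered sum. The vector $u^*=\Phi G^{-1}h$ satisfies $\phi_x^\top u^*=h(x)$ and $\|u^*\|^2=h^\top G^{-1}h\le B^2$. For $v=\hat u-u^*$, the definitions give
\begin{equation}\label{normal}
Av=\sum_xe_x\phi_x-\lambda u^*.
\end{equation}
Take the inner product with $v$ and apply Cauchy--Schwarz, noting that $\|v\|_A^2=\sum_xn_x(\phi_x^\top v)^2+\lambda\|v\|^2$. This yields
\begin{equation}\label{err}
\|v\|_A^2\le\sum_{x:\,n_x>0}\frac{e_x^2}{n_x}+\lambda\|u^*\|^2\le N\Lambda+\lambda B^2,
\end{equation}
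which is $O(\log\log T)$.

\emph{The radius is of order $\sqrt{\log T}$.} Suppose $n_{x^t}\ge\sqrt T$. Then $A\succeq\lambda I+\sqrt T\phi_{x^t}\phi_{x^t}^\top$, so
\begin{equation}\label{settled}
\|\phi_{x^t}\|_{A^{-1}}\le T^{-1/4}.
\end{equation}
Since $\|\phi_{x^t}\|^2\ge1/2$, this forces $\|A\|\ge\sqrt T/2$. Therefore
\begin{equation}\label{large}
\ell(A)\ge\tfrac12\log T-\log(2\lambda).
\end{equation}
Also $\ell(A)\le N\log(1+Tb^2)$, because $A-\lambda I$ has rank at most $N$ and norm at most $Tb^2$. Lemma~\ref{l:lin} and~\eqref{sandwich} now give $\alpha^t=\Theta(\sqrt{\log T})$.

\emph{Optimism follows.} By~\eqref{err}, $\|v\|_A\le\alpha^t$ for large $T$. Since $|\phi_x^\top v|\le\|v\|_A\|\phi_x\|_{A^{-1}}$, every arm satisfies
\[
h(x)\le\phi_x^\top\hat u+\alpha^t\|\phi_x\|_{A^{-1}}\le h(x)+2\alpha^t\|\phi_x\|_{A^{-1}}.
\]
By Lemma~\ref{l:lin}, the middle expression is $U(x)+O(\alpha^t/T)$. As $U(x^t)\ge U(\xi^t_{r^t})$, we conclude from~\eqref{settled} that
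\[
\Delta^t\le h(\xi_{r^t}^t)-h(x^t)\le2\alpha^tT^{-1/4}+O(\alpha^t/T)=O(\beta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
Put $q=\eta R/\beta\le RT^{-1/4}$. If $q\ge1$, the bound exceeds $T$, so assume $q<1$. Let $c=(1-\beta)(1-q)$ and $W^t=\sum_r\exp(\eta S_r^t)$.

In round $t$ only the term $r^t$ changes. Its share of $W^{t-1}$ is at most $P^t(r^t)/(1-\beta)$, and it is multiplied by $e^z$, where $z=\eta Y^t/P^t(r^t)\in[0,q]$. From $e^z-1\le z/(1-q)$ we get $W^t/W^{t-1}\le1+\eta Y^t/c$. Since $W^0=R$ and $W^T\ge\exp(\eta S_\gamma^T)$,
\begin{equation}\label{pot}
\sum_tY^t\ge c\,\big(S_\gamma^T-\eta^{-1}\log R\big).
\end{equation}

Condition on the past, the current attacks and the current available sets. Given also $r^t=r$, the variable $Y^t+\Delta^t$ has mean $\mu_r^t$. Hence, for each $r$,
\[
X_r^t=\mu_r^t-\tau-I_r^t(Y^t+\Delta^t-\tau)
\]
is a martingale difference, with $|X_r^t|\le3R/\beta$. The variables $Y^t-s^t$ are martingale differences bounded by $1$. By Fact~\ref{f:ha}, outside an event of probability at most $(R+1)T^{-2}$,
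\[
\max_r\sum_tX_r^t\le6RT^{3/4},\qquad\sum_t(Y^t-s^t)\le2T^{3/4}.
\]
The sum $\sum_tI_\gamma^t(\Delta^t-\tau)$ has at most $k$ positive terms, each at most $R/\beta$. The first inequality therefore gives
\[
S_\gamma^T\ge\sum_t\mu_\gamma^t-\tau T-Rk/\beta-6RT^{3/4}.
\]
Insert this in~\eqref{pot}, and use $1-\beta-q\le c\le1$ and $\sum_t\mu_\gamma^t\le T$. With the second inequality, we obtain
\[
\Reg\le(\beta+q+\tau)T+Rk/\beta+8RT^{3/4}+\eta^{-1}\log R.
\]
Both $qT$ and $\eta^{-1}\log R$ are at most $RT^{3/4}$.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Apply Lemma~\ref{l:exp} with $\tau=C\beta$, which is at most $1$ for large $T$. Let $\mathcal B$ be its exceptional event.

On $\mathcal E$, a round with $\Delta^t>\tau$ is unattacked, and by Lemma~\ref{l:key} it adds a sample to an arm that had fewer than $\sqrt T$. Hence $k\le N\lceil\sqrt T\rceil$. On $\mathcal E\setminus\mathcal B$ we therefore have
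\begin{align*}
\Reg&\le(1+C)\beta T+RN\lceil\sqrt T\rceil/\beta+10RT^{3/4}\\
&=O(T^{3/4}\sqrt{\log T}).
\end{align*}

By Markov's inequality, $\mathbb P(\mathcal B\mid\omega)\le1/T$ except with probability $(R+1)/T$. For such $\omega\in\mathcal E$, $\reg(T)$ exceeds the displayed bound by at most $1$, since $\Reg\le T$ always. The total failure probability is at most $2\delta/3+2(R+1)/T\le\delta$.
\end{proof}

\subsection{Proof of Proposition 1}
\begin{proof}
Condition on initial weights in $\mathcal E_0$. Lemma~\ref{l:exp} still applies. We now split the rounds according to whether~\eqref{settled} holds, and count by determinants, a known device (see, e.g.,~\cite{fr}).

From $G\preceq3H_r$ we get $\ell(A)\le3\tilde d\log(1+T)$, so $\alpha^t=O(\sqrt{\log T})$. An unattacked round violating~\eqref{settled} raises $\ell(A)$ by
\[
\log\big(1+\|\phi_{x^t}\|_{A^{-1}}^2\big)\ge1/(2\sqrt T).
\]
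Each path thus has at most $6\tilde d\sqrt T\log(1+T)$ such rounds.

Theorem~1 of~\cite{ayps} applies to features chosen before their noise, when the noise is conditionally centered and $\frac12$-sub-Gaussian, as it is here. It states that, with probability at least $1-p$, at all times on a given path,
\[
\Big\|\sum_xe_x\phi_x\Big\|_{A^{-1}}\le\tfrac12\sqrt{\ell(A)+2\log(1/p)}.
\]
By~\eqref{normal}, it follows that
\begin{equation}\label{sn}
\|v\|_A\le\tfrac12\sqrt{\ell(A)+2\log(1/p)}+\sqrt\lambda B.
\end{equation}

Take $p=\delta/(3R)$ and consider a round satisfying~\eqref{settled}, hence also~\eqref{large}. The right side of~\eqref{sn} is at most $\alpha^t+O(1/T)$. In case (a) this follows from~\eqref{large} for large $T$. In case (b) it follows directly from Lemma~\ref{l:lin}. The last step in the proof of Lemma~\ref{l:key} absorbs the extra $O(1/T)$ and gives $\Delta^t=O(\beta)$. Lemma~\ref{l:exp}, with $\tau=O(\beta)$ and $k\le6\tilde d\sqrt T\log(1+T)$, proves the first claim.

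If $\nu\ge1$, take $p=T^{-1/4}$ instead. By~\eqref{large}, the right side of~\eqref{sn} is at most $\sqrt{\ell(A)/2}+O(1)\le\alpha^t$ for large $T$. The same bound on $\Reg$ follows, and the exceptional events add at most $RT^{3/4}+1$ to its expectation.
\end{proof}

\end{document}
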